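# Probabilistic Truth Discovery with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu and Ye gave a $(1+\epsilon)$-approximation for maximum-likelihood truth discovery from Gaussian sources of unknown reliability. Their model handles coordinates with unequal or correlated errors by a linear change of variables, which has to be known in advance. We ask what it costs to learn this transformation together with the truth and the reliabilities. For an unknown diagonal, block-diagonal or full covariance, we give a deterministic $(1+\epsilon)$-approximation whose running time is $2^{O(1/\epsilon)}$ times a fixed polynomial. It rests on one list of $n2^{O(1/\epsilon)}$ averages of the $n$ sources that contains a near-optimal truth for every covariance at once. We show that no such list can have a smaller order of exponent. We also prove that the diagonal and full problems have no FPTAS unless P = NP, and that the factor $2^{O(1/\epsilon)}$ is optimal unless random 3SAT can be refuted in subexponential time. For a full covariance in dimension $d$, trusting the best single source is a $(d+1)^{1/d}$-approximation, while ratio $1+c/d$ is hard under Feige's hypothesis.

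**Keywords:** geometric optimization, truth discovery, unknown covariance, approximation scheme, hardness of approximation

## 1 Introduction

In truth discovery, $n$ sources report conflicting values for a vector in $\mathbb{R}^d$, and the vector has to be estimated without knowing which sources to trust. Approximation schemes for the global optimum are known for a weight-based model [6] and for a probabilistic model [17]. In the latter, due to Li, Xu and Ye, source $i$ adds Gaussian noise with covariance $\sigma_i^2I_d$, where $\sigma_i$ is unknown.

Coordinates differ as much as sources do. Some questions are harder than others [24], and errors on related questions are correlated. A footnote in [17] observes that a linear transformation removes these effects. However, that transformation has to be estimated from the errors, and the errors depend on the truth. This suggests the following question: *can the global optimum still be approximated when the transformation is one of the unknowns, and at what cost?* Earlier work treats the two halves of this question separately.

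**Known Covariance** The algorithm of [17] samples $\mathrm{poly}(1/\epsilon)$ sources and searches a grid of $2^{\mathrm{poly}(1/\epsilon)}$ points in their span. The radius and mesh of the grid are measured in the metric that is now unknown. Shenmaier [21,22] constructs candidate centers that serve many objectives at once, also for a given metric. His sets have linear size in fixed dimension, and otherwise polynomial size with a degree depending on $\epsilon$. For statistical rates in the spherical model, see [5].

**Known Truth** Estimating a common covariance from centered samples with unknown scales leads to Tyler's estimator [23]. This problem is convex in suitable coordinates and has efficient algorithms [10,12]. Much less is known when the center is also free. Kent and Tyler [15] reduce the Student $t$ likelihood with at least one degree of freedom to the centered case, by a lifting special to that family. For Gaussians with free scales, Riemannian descent has been used [4], without a guarantee of global optimality. The minimum covariance determinant estimator, which instead selects a subset of prescribed size, is NP-hard [3]. For the model of [17] with unknown covariance, we know of no earlier approximation guarantee or hardness result.

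### 1.1 Our Results

We let source $i$ have covariance $\sigma_i^2\Sigma$, where $\Sigma$ is unknown and is diagonal, full, or block-diagonal with prescribed blocks. We give a deterministic scheme with running time $2^{O(1/\epsilon)}\cdot\mathrm{poly}$, where poly denotes a fixed polynomial in the input length. Its candidates for the truth are averages of $O(1/\epsilon)$ sources, whose indices are chosen without looking at the data.

We complement the scheme with three lower bounds, valid for both diagonal and full covariances.

- Unconditionally, a candidate list that serves all covariances needs $2^{\Omega(1/\epsilon)}$ points.
- There is no FPTAS unless P = NP. Under Gap-ETH, there is no $2^{o(1/\sqrt\epsilon)}\cdot\mathrm{poly}$ scheme.
- If refuting random 3SAT takes exponential time, there is no $2^{o(1/\epsilon)}\cdot\mathrm{poly}$ scheme.

The matching bound on the running time thus uses an average-case hypothesis. We do not know how to derive it from a worst-case one.

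For a full covariance, we also locate the best polynomial-time ratio between $1+\Omega(1/d)$, under Feige's hypothesis, and $1+O(\log d/d)$.

### 1.2 Our Techniques

The optimal truth is a weighted mean of the sources. A mean is approximated by the average of a few samples in any Euclidean metric [14], and one can sample from an unknown dense subset by guessing [16]. Here the optimal weights need not be dense. Our observation is that sparse weights force a large optimal cost, so that fewer samples suffice. The two effects cancel and leave $2^{O(1/\epsilon)}$ guesses. We remove the randomness by repeatedly taking midpoints along the edges of expanders, following the recursion of Impagliazzo, Nisan and Wigderson [13].

For the lower bounds, we build a symmetric instance whose cost, with the truth held at the origin, is almost flat over many diagonal covariances. Letting the truth move creates two wells for each diagonal entry, and the determinant forces about half of the entries into each well. Every near-optimal solution therefore encodes a bisection of the coordinates, which a few additional sources can evaluate.

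## 2 Problem Formulation and Main Results

### 2.1 Truth Discovery with Unknown Covariance

The input consists of points $p_1,\dots,p_n\in\mathbb{Q}^d$, possibly repeated, and a partition $\mathcal B$ of $[d]$ into $b$ blocks. Let $\mathcal A$ be the set of positive definite matrices of determinant 1 that are block-diagonal with respect to $\mathcal B$. The cases $b=d$ and $b=1$ are the *diagonal* and the *full* problem. Write $\|z\|_A^2=z^TAz$.

The model is $p_i\sim\mathcal N(x,\sigma_i^2A^{-1})$, with unknowns $x\in\mathbb{R}^d$, $A\in\mathcal A$ and $\sigma_i\ge\sigma_0$. As in [17], scale the data so that $\sigma_0=1/\sqrt d$. Put $w_i=\sigma_0^2/\sigma_i^2\in(0,1]$. Up to an additive constant and the factor $d/2$, the negative log-likelihood is

$$\sum_{i=1}^n\left(w_i\|p_i-x\|_A^2-\ln w_i\right).\tag{1}$$

The best weights are $w_i=1/\max\{1,\|p_i-x\|_A^2\}$. Substituting them gives our problem:

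$$\mathrm{OPT}=\min_{x\in\mathbb{R}^d,\ A\in\mathcal A}G(x,A),\qquad G(x,A)=\sum_{i=1}^n f(\|p_i-x\|_A),\qquad f(\ell)=\begin{cases}\ell^2&\ell<1,\\1+\ln\ell^2&\ell\ge1.\end{cases}$$

The function $f$ is $f_{truth}$ of [17], and $G(\cdot,I_d)$ is the objective studied there.

**Interpretation of the Constraint** Without the condition $\det A=1$, rescaling $A$ would cancel the bound $\sigma_i\ge\sigma_0$. With it, $\sigma_0$ bounds the volume of every source's error ellipsoid from below. We assume that the projection of the input to each block affinely spans that block. Otherwise the ellipsoids can be flattened onto the data, and the infimum is trivially 0. An algorithm specifies $A$ by a positive multiple of it with rational entries.

For a matrix $C$, let $C[B]$ be its principal submatrix on $B$. Define

$$C(x,w)=\sum_iw_i(p_i-x)(p_i-x)^T,\qquad D(C)=\prod_{B\in\mathcal B}\det C[B],\qquad G(x)=\inf_{A\in\mathcal A}G(x,A).$$

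For a fixed truth the problem is easy. The convexity argument below is the usual one for such determinants [2,12].

**Lemma 1.** *For every $x$,*

$$G(x)=\min_{w\in(0,1]^n}\Big\{d\,D(C(x,w))^{1/d}-\sum_i\ln w_i\Big\}.\tag{2}$$

*For rational $x$, a matrix $A\in\mathcal A$ with $G(x,A)\le(1+\epsilon)G(x)$ can be found in time polynomial in $\log(1/\epsilon)$ and the lengths of $x$ and the input.*

*Proof.* The quadratic part of (1) is $\mathrm{tr}(AC)$, where $C=C(x,w)$ has positive definite blocks. By the AM–GM inequality, its minimum over $\mathcal A$ is $dD(C)^{1/d}$, attained at $A[B]=D(C)^{1/d}C[B]^{-1}$. This proves (2).

Put $w_i=e^{t_i}$ and call the expression in braces $\Phi_x(t)$. By the Cauchy–Binet formula, $D$ is a homogeneous polynomial of degree $d$ in $w$ with non-negative coefficients. Hence $\ln D$ is convex in $t$, and so is $\Phi_x$.

Since $f$ grows logarithmically, there is a polynomially bounded integer $R\ge G(x,I_d)$. The minimizer lies in $[-R,0]^n$. On this box, $\Phi_x\ge e^{-R}dD(C(x,\mathbf 1))^{1/d}\ge2^{-\mathrm{poly}}$, and $\Phi_x$ and its gradient are bounded by $2^{\mathrm{poly}}$. The ellipsoid method [11] therefore finds rational weights of value at most $(1+\epsilon)G(x)$ in the stated time. Return the corresponding $A$. □

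For fixed weights, the best $x$ is the weighted mean $\mu_w=\sum_iw_ip_i/\sum_iw_i$, whatever $A$ is. With $x=\mu_w$, the expression in (2) is continuous in $w$ and tends to infinity when any $w_i\to0$. So OPT is attained.

### 2.2 Statement of the Results

**Theorem 1.** *(i) For every $\mathcal B$ and $0<\epsilon\le1$, a $(1+\epsilon)$-approximate solution can be found deterministically in time $2^{O(1/\epsilon)}\cdot\mathrm{poly}$.*

*(ii) Some source satisfies $G(p_i)\le(1+d/b)^{b/d}\,\mathrm{OPT}$. For the full problem this ratio is $(d+1)^{1/d}$, and it is attained.*

The lower bounds use the following hypotheses, which we state for deterministic algorithms.

- *Gap-ETH* [8,18]. For some $\delta>0$, no $2^{o(m)}$-time algorithm distinguishes satisfiable 3CNF formulas with $m$ variables and $O(m)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses.
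- *Feige's hypothesis* [9]. For every constant $\Lambda$, no polynomial-time algorithm refutes most random 3CNF formulas with $m$ variables and $\Lambda m$ clauses while never refuting a satisfiable one. Its *exponential form* excludes time $2^{o(m)}$. This form is supported by linear-degree lower bounds for the Lasserre hierarchy [20].

**Theorem 2.** *There is a constant $c>0$ such that the following hold for both the diagonal and the full problem.*

*(i) Finding a $(1+c/d^2)$-approximate solution is NP-hard. Under Gap-ETH, no scheme runs in time $2^{o(1/\sqrt\epsilon)}\cdot\mathrm{poly}$.*

*(ii) Under Feige's hypothesis, no polynomial-time algorithm has ratio $1+c/d$. Under its exponential form, no scheme runs in time $2^{o(1/\epsilon)}\cdot\mathrm{poly}$.*

By Lemma 1, these bounds also apply to algorithms that return only the truth vector.

## 3 Solution for Unknown Covariance

### 3.1 General description of the algorithm

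We use a standard fact. For every $N$ and $0<\lambda\le1/2$, one can construct in time $\mathrm{poly}(N,1/\lambda)$ a regular undirected multigraph on $N$ vertices, of degree $\lambda^{-O(1)}$, whose non-trivial normalized eigenvalues have absolute value at most $\lambda$. (Add loops to a constant-degree expander and take a power; see [7].) We call it a $\lambda$-expander.

1. Put all input points in a list $\mathcal Q$.
2. For each power of two $k=2^h$ with $2\le k\le4/\epsilon$, set
$$\eta=\frac1{16k^3},\qquad\beta_0=2^{-\lceil6/(\epsilon k)\rceil},\qquad\beta_{j+1}=\beta_j^2/2,\qquad Q_0=(p_1,\dots,p_n).$$
   (a) For $j=0,\dots,h-1$, place an $\eta^2\beta_j$-expander on the entries of $Q_j$. Let $Q_{j+1}$ list the midpoints of its directed edges, with repetitions.

   (b) Add $Q_h$ to $\mathcal Q$.
3. Apply Lemma 1 to every $x\in\mathcal Q$ and return the best pair $(x,A)$.

*Remark 1.* Steps 1 and 2 never measure a distance. Each entry of $Q_h$ is the average of $k$ sources whose indices depend only on $n$ and $\epsilon$.

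### 3.2 The choice of $k$

Fix any positive definite $A$. Let $x^*$ minimize $G(\cdot,A)$, let $G^*$ be the minimum, and let $w$ be the best weights for $x^*$. Put

$$W=\sum_iw_i,\qquad T=\sum_iw_i\|p_i-x^*\|_A^2.$$

The pair $(x^*,w)$ minimizes (1), so $x^*=\mu_w$. Evaluating (1) at another point with the same weights gives

$$G(x,A)\le G^*+W\|x-x^*\|_A^2\qquad\text{for all }x.\tag{3}$$

**Lemma 2.** *Either some source satisfies $G(p_i,A)\le(1+\epsilon)G^*$, or some $k$ used in Step 2 satisfies both $2T/k\le\epsilon G^*$ and $W/n\ge\beta_0$.*

*Proof.* The $w$-weighted average of $W\|p_i-x^*\|_A^2$ is $T$. If $T\le\epsilon G^*$, the first alternative follows from (3).

Otherwise, let $k$ be the power of two with $2T/(\epsilon G^*)\le k<4T/(\epsilon G^*)$. Since $T\le G^*$, we have $2\le k\le4/\epsilon$. Each term of $T$ is at most 1, so $T\le n$. By Jensen's inequality,

$$\ln\frac nW\le-\frac1n\sum_i\ln w_i\le\frac{G^*}n\le\frac{4T}{\epsilon kn}\le\frac4{\epsilon k}.$$

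As $e^4<2^6$, this gives $W/n\ge\beta_0$. □

The next lemma shows that $Q_h$ does as well as $k$ independent samples, up to a factor of 2.

**Lemma 3.** *If $W/n\ge\beta_0$, then some $q\in Q_h$ satisfies $W\|q-x^*\|_A^2\le2T/k$.*

*Proof.* Move the origin to $x^*$ and use the inner product given by $A$. Define

$$V_j=\frac TW\cdot2^{-j}\Big(1+\frac1{2h}\Big)^j,\qquad m_j=4j\eta\sqrt{V_0}.$$

For $j\le h$ we have $V_0/k\le V_j\le V_0$. We construct weights $\omega\in[0,1]$ on the entries of $Q_j$ such that, for a uniformly random entry $q$,

$$\delta:=\mathbb E\,\omega\ge\beta_j,\qquad\|\mathbb E\,\omega q\|\le\delta m_j,\qquad\mathbb E\,\omega\|q\|^2\le\delta V_j.\tag{4}$$

For $j=h$ this proves the lemma, because $V_h\le2T/(Wk)$. For $j=0$, take $\omega=w$.

Assume (4) for some $j<h$. Let $M$ be the normalized adjacency operator of the expander on $Q_j$. Its parameter satisfies $\lambda\le\eta^2\delta$. For a random directed edge $(u,v)$ and vector-valued functions $\phi,\psi$, we have the mixing inequality

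$$\big|\mathbb E\langle\phi(u),\psi(v)\rangle-\langle\mathbb E\phi,\mathbb E\psi\rangle\big|\le\lambda\sqrt{\mathbb E\|\phi\|^2\,\mathbb E\|\psi\|^2}.$$

Call $u$ *bad* if $(M\omega)(u)>(1+\eta)\delta$. Since $\mathbb E(M\omega-\delta)^2\le\lambda^2\delta$, at most an $\eta^2\delta$ fraction of the entries are bad. Let $\tilde\omega$ be 0 on bad entries and equal to $\omega$ elsewhere. Then, using Cauchy–Schwarz for the second bound,

$$\mathbb E\,\tilde\omega\ge(1-\eta^2)\delta,\qquad\|\mathbb E\,\tilde\omega q\|\le\delta\big(m_j+\eta\sqrt{V_j}\big).$$

Give the midpoint $q'=(q_u+q_v)/2$ the weight $\omega'=\tilde\omega(u)\tilde\omega(v)$. We have $\mathbb E\tilde\omega^2\le\delta$ and $\mathbb E\|\tilde\omega q\|^2\le\delta V_j$. The mixing inequality and the symmetry between $u$ and $v$ give

$$\begin{aligned}
\delta':=\mathbb E\,\omega'&\ge(1-\eta^2)^2\delta^2-\eta^2\delta^2\ge(1-\eta)\delta^2,\\
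\|\mathbb E\,\omega'q'\|&\le\delta^2\big(m_j+2\eta\sqrt{V_j}\big),\\
\mathbb E\,\omega'\|q'\|^2&=\tfrac12\mathbb E\big[\tilde\omega\|q\|^2M\tilde\omega\big]+\tfrac12\mathbb E\langle\tilde\omega(u)q_u,\tilde\omega(v)q_v\rangle\\
&\le\tfrac12\delta^2\Big[(1+\eta)V_j+\big(m_j+\eta\sqrt{V_j}\big)^2+\eta^2V_j\Big].
\end{aligned}$$

The first line gives $\delta'\ge\beta_{j+1}$. The second is at most $\delta'm_{j+1}$, because $4j+2\le(1-\eta)(4j+4)$. For the third, note that

$$\big(m_j+\eta\sqrt{V_j}\big)^2\le16h^2\eta^2V_0\le16h^2\eta^2kV_j\le\eta V_j.$$

So the third quantity is at most $\tfrac12\delta'V_j(1+3\eta)/(1-\eta)\le\tfrac12\delta'V_j(1+5\eta)\le\delta'V_{j+1}$. This proves (4) for $j+1$. □

### 3.3 Main result

**Theorem 3 (Universal list).** *The list $\mathcal Q$ has at most $n2^{O(1/\epsilon)}$ entries. For every positive definite $A$, it contains a point $q$ with $G(q,A)\le(1+\epsilon)\min_xG(x,A)$.*

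*Proof.* The guarantee follows from Lemmas 2 and 3 and inequality (3). For the size, note that $\beta_j=2(\beta_0/2)^{2^j}$ and $h\log(1/\eta)=O(k)$. Hence

$$|Q_h|\le n\prod_{j<h}(\eta^2\beta_j)^{-O(1)}\le n\,(2/\beta_0)^{O(k)}=n2^{O(1/\epsilon)}.$$

Step 2 uses $O(\log(2/\epsilon))$ values of $k$. □

*Remark 2.* Changing the hyper-parameter $\sigma_0$ amounts to rescaling $A$. The same list therefore serves every $\sigma_0$ as well.

*Proof of Theorem 1.* (i) Run the algorithm with $\epsilon/5$ in place of $\epsilon$, comparing costs up to a factor $1+\epsilon/5$. Apply Theorem 3 to an optimal matrix, and then Lemma 1. The ratio is at most $(1+\epsilon/5)^3\le1+\epsilon$.

(ii) Let $x^*=\mu_w$ be a global optimum with weights $w$ of sum $W$. Put $C=C(x^*,w)$ and $y_i=p_i-x^*$. Then $C(p_i,w)=C+Wy_iy_i^T$, so

$$D(C(p_i,w))=D(C)\prod_{B\in\mathcal B}(1+\ell_{iB}),\qquad\ell_{iB}=W\,(y_i)_B^T\,C[B]^{-1}(y_i)_B.$$

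We have $\sum_i(w_i/W)\ell_{iB}=|B|$, so some $i$ has $\sum_B\ell_{iB}\le d$. For this $i$, the product is at most $(1+d/b)^b$ by the AM–GM inequality. The bound now follows from (2).

For tightness, take $b=1$ and the vertices of a sufficiently small regular simplex. For every $x$ in the simplex, all partial derivatives of $\Phi_x$ at $t=0$ are negative, so $w=\mathbf 1$ is optimal in (2). The optimal truth is then the centroid. By symmetry every $\ell_{iB}$ equals $d$, and the ratio is exactly $(d+1)^{1/d}$. □

## 4 Lower Bounds

### 4.1 General description of the construction

Let $d$ be even, let $K$ be a sufficiently large integer, and put $\theta=1/K$. In Sections 4.1 and 4.2, the constants in $O(\cdot)$ depend on neither $d$ nor $K$. A bar denotes an average over $j\in[d]$. A *half* is a subset of $[d]$ of size $d/2$. Define

$$\alpha=\frac{15-\ln16}{16(16\ln16-15)}\approx0.026,\qquad s=16\alpha+\tfrac1{16},$$

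$$\varphi(a)=\alpha e^a-e^{-|a|},\qquad U(a)=\varphi(a)-\varphi(0)-sa.$$

The constants are chosen so that $U(0)=U(\ln16)=U'(\ln16)=0$.

For $a>0$, the function $U''(a)=\alpha e^a-e^{-a}$ is increasing and vanishes at $a_0=\frac12\ln(1/\alpha)<\ln16$. Thus $U$ is strictly convex on $[a_0,\infty)$, with a non-degenerate minimum at $\ln16$. On $[0,a_0]$ it is concave, so $U(a)\ge aU(a_0)/a_0$, where $U(a_0)>0$. For $a\le0$ we have $U(a)\ge s|a|$. Consequently, for an absolute constant $c_0>0$,

$$U\ge0\ \text{ on }\mathbb R,\qquad U(a)\ge c_0\min\{a^2,(a-\ln16)^2\}\ \text{ for }a\ge-1.\tag{5}$$

Choose a rational $\zeta>0$ with $O(\log(Kd))$ bits such that $\alpha\theta\le2d\zeta^2\le\alpha\theta+\theta^2$. With $e_1,\dots,e_d$ the standard basis, the gadget $P_0$ consists of

- $(K+1)d$ copies of the origin;
- the $d$ *far* points $2e_j$;
- the $2d$ *near* points $\pm2\zeta e_j$.

Let $G_0$ be its objective. It is invariant under permuting the coordinates of $x$ and $A$ simultaneously. Put

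$$E=d(1+\ln4)+\theta\big(\varphi(0)+s\ln4\big).$$

Note that $\varphi(0)+s\ln4=\frac12(\varphi(0)+\varphi(\ln16))<0$. Call $(x,A)$ *good* if $A$ is positive definite, $\det A=1$ and $G_0(x,A)\le E+20\theta^2$.

For a pair $(x,A)$ we use the notation

$$z=A^{1/2}x,\qquad u_j=2A^{1/2}e_j,\qquad a_j=\ln\|u_j\|^2=\ln(4A_{jj}),\qquad g=\sum_j\frac{u_j}{\max\{1,\|u_j\|^2\}}.$$

Let $\Gamma$ be the Gram matrix of the unit vectors $u_j/\|u_j\|$, and let $\rho$ be the operator norm of $\Gamma-I_d$. A *top half* of $A$ is a half on which the diagonal entries of $A$ are largest.

### 4.2 The structure of near-optimal solutions

For a half $S$, let $A_S$ be diagonal with entries $4$ on $S$ and $1/4$ elsewhere. Let $x_S$ have coordinates $\theta/(8d)$ on $S$ and $2\theta/d$ elsewhere. The pair $(x_S,A_S)$ has $z=\theta g/d$.

**Lemma 4.** *(i) For every half $S$, we have $G_0(x_S,A_S)\le E+13\theta^2$ and $\|x_S\|_{A_S}\le\theta$.*

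*(ii) Let $(x,A)$ be good, and let $S$ be a top half of $A$. Then $\rho=O(\theta)$, $\|z\|=O(\theta)$, every $a_j\ge-1/2$, and*

$$\|z-\theta g/d\|^2\le\frac{22\theta^3}d,\qquad\frac1d\sum_j\big(a_j-\mathbf 1_{j\in S}\ln16\big)^2=O(\sqrt\theta).$$

*Proof.* Let $F(u)=f(\|u\|)$. Its gradient $2u/\max\{1,\|u\|^2\}$ has norm at most 2 and is 2-Lipschitz. So the cost of the far points satisfies

$$\Big|\sum_jF(u_j-z)-\sum_jF(u_j)+2\langle g,z\rangle\Big|\le d\|z\|^2.\tag{6}$$

(i) Here the $u_j$ are orthogonal, and the $a_j$ equal $0$ and $\ln16$ equally often. Thus $\sum_jF(u_j)=d(1+\ln4)$, $\|g\|^2=d\,\overline{e^{-a}}$ and $\|z\|^2\le\theta^2/d$. Use (6) for the far points and $f(\ell)\le\ell^2$ for the others:

$$\begin{aligned}G_0&\le d(1+\ln4)-2\langle g,z\rangle+(K+4)d\|z\|^2+2d\zeta^2\,\overline{e^a}\\&\le d(1+\ln4)+\theta\,\overline{\varphi(a)}+4\theta^2+\tfrac{17}2\theta^2\le E+13\theta^2.\end{aligned}$$

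(ii) Put $\Delta=-\ln\det\Gamma$. Since $\det A=1$, we have $\sum_ja_j=d\ln4+\Delta$. The eigenvalues $\gamma_i$ of $\Gamma$ sum to $d$, so

$$\Delta=\sum_i(\gamma_i-1-\ln\gamma_i)\ge\tfrac14\min\{\rho,\rho^2\}.\tag{7}$$

For $\theta\le1/8$ this implies $\theta\rho\le\Delta/2+2\theta^2$. Let $\chi_j=e^{a_j}-1-a_j$ if $a_j<0$, and $\chi_j=0$ otherwise. Then $\chi_j\ge0$ and

$$\sum_jF(u_j)=d(1+\ln4)+\Delta+\sum_j\chi_j.$$

We first show that $\|z\|\le1$. For $\ell\ge\ell'\ge0$ we have $f(\ell+\ell')\le f(\ell)+2$. This follows from the Lipschitz bound if $\ell'\le1$, and from $f(2\ell)=f(\ell)+\ln4$ otherwise. If $\|z\|>1$, then $F(z)>1$, and hence $F(u_j-z)\ge F(u_j)-3F(z)$. Adding the copies of the origin gives $G_0\ge d(1+\ln4)+(K-2)d$, which contradicts goodness.

The copies of the origin therefore cost $(K+1)d\|z\|^2$. If some near point is at distance more than 1 from $x$, the near points cost at least 1. Otherwise they cost at least $2d\zeta^2\,\overline{e^a}\ge\alpha\theta\,\overline{e^a}$. Combining these bounds with (6) and completing the square,

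$$G_0-d(1+\ln4)\ge\Delta+\sum_j\chi_j+Kd\Big\|z-\frac{\theta g}d\Big\|^2-\frac{\theta\|g\|^2}d+\min\{1,\alpha\theta\,\overline{e^a}\}.$$

The coefficient of $u_j/\|u_j\|$ in $g$ is $e^{-|a_j|/2}$. Hence

$$\frac{\theta\|g\|^2}d\le\theta(1+\rho)\,\overline{e^{-|a|}}\le\theta\,\overline{e^{-|a|}}+\frac\Delta2+2\theta^2.$$

The minimum above cannot equal 1, since that would give $20\theta^2\ge1-\theta-2\theta^2$. So the two averages combine into $\theta\,\overline{\varphi(a)}$. Moreover, $\overline{\varphi(a)}=\varphi(0)+s\bar a+\overline{U(a)}$ and $\bar a\ge\ln4$. Comparing with the definition of $E$, we obtain

$$\frac\Delta2+\sum_j\chi_j+Kd\Big\|z-\frac{\theta g}d\Big\|^2+\theta\,\overline{U(a)}\le22\theta^2.$$

All four terms are non-negative. The first gives $\rho=O(\theta)$ by (7). The second gives $a_j\ge-1/2$. The third gives the stated bound on $z-\theta g/d$, and with $\|g\|^2\le(1+\rho)d$ it gives $\|z\|=O(\theta)$.

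Finally, let $S'=\{j:a_j>\ln4\}$. By (5), the fourth term shows that the mean square of $a_j-\mathbf 1_{j\in S'}\ln16$ is $O(\theta)$. Since $\bar a=\ln4+O(\theta^2)$, it follows that $|S'|=d/2+O(\sqrt\theta d)$. One of $S$ and $S'$ contains the other, so they differ in $O(\sqrt\theta d)$ indices. This proves the last claim. □

We now add sources that evaluate the half. Let $H$ be a non-empty multiset of subsets of $[d]$, each of size 2 or 3. For $I\in H$ put $q_I=2\sum_{j\in I}e_j$, and define

$$\psi_H(x,A)=\frac1{|H|}\sum_{I\in H}f(\|q_I-x\|_A),\qquad\mathrm{val}_H(S)=\frac1{|H|}\sum_{I\in H}\big(1+\ln(|I|+15|I\cap S|)\big).$$

Let $\deg(j)$ count the members of $H$ that contain $j$. Call $H$ *spread* if $\sum_j\deg(j)^2\le20|H|^2/d$.

**Lemma 5.** *If $(x,A)$ is good, $S$ is a top half of $A$, and $H$ is spread, then $|\psi_H(x,A)-\mathrm{val}_H(S)|=O(\theta^{1/4})$.*

*Proof.* By Lemma 4, $\|\sum_{j\in I}u_j\|^2=(1+O(\theta))\sum_{j\in I}e^{a_j}$. This exceeds 1, because $2e^{-1/2}>1$. Since $F$ is 2-Lipschitz and $\|z\|=O(\theta)$,

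$$f(\|q_I-x\|_A)=1+\ln\sum_{j\in I}e^{a_j}+O(\theta).$$

Put $r_j=|a_j-\mathbf 1_{j\in S}\ln16|$. The logarithm differs from $\ln(|I|+15|I\cap S|)$ by at most $\sum_{j\in I}r_j$. The average of this error over $H$ is $\sum_j\deg(j)r_j/|H|$. By Cauchy–Schwarz, this is at most $(20\,\overline{r^2})^{1/2}=O(\theta^{1/4})$. □

Let $P(H)$ consist of $K^2|H|$ copies of $P_0$ and the points $q_I$ for $I\in H$. For a permutation $\pi$ of $[d]$, let $(x^\pi,A^\pi)$ be the pair with permuted coordinates.

**Lemma 6.** *Let $0<\xi\le1$. Let $(x,A)$ be a $(1+\theta^2\xi/(3d))$-approximate solution for $P(H)$, in either the diagonal or the full problem. Then for every $\pi$, the pair $(x^\pi,A^\pi)$ is good and*

$$\psi_H(x,A)\le\psi_H(x^\pi,A^\pi)+\xi.$$

*Proof.* After division by $K^2|H|$, the objective is $G_0+\theta^2\psi_H$. Each pair $(x_S,A_S)$ is feasible in both problems and has $\psi_H\le1+\ln48+2\theta\le6$. So the optimum is at most $E+19\theta^2\le3d$, and $(x,A)$ has additive error at most $\theta^2\xi$. As $\psi_H\ge0$, the pair $(x,A)$ is good. The permuted pair is feasible and has the same value of $G_0$, which gives both claims. □

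### 4.3 Main result

*Proof of Theorem 2(i).* There are constants $r$ and $\gamma>0$ such that it is NP-hard to approximate Max-Cut within additive error $\gamma N$ on $N$-vertex multigraphs of maximum degree $r$ [1,19]. The reductions in [19] have linear size, so under Gap-ETH this task, for suitable constants, has no $2^{o(N)}$-time algorithm.

Take two copies of such a graph. Join each vertex to its copy by enough parallel edges to obtain an $r$-regular multigraph $Y$ on $d=2N$ vertices. A maximum cut in one copy and its complement in the other form a half that cuts all the added edges. It therefore suffices to approximate the largest cut of a half of $Y$, with additive error a small constant times $|Y|$.

The multigraph $Y$ is spread. By regularity, a half and its complement contain equally many edges. Hence

$$\mathrm{val}_Y(S)=1+\ln8+\ln\tfrac{17}8\cdot\frac{\mathrm{cut}_Y(S)}{|Y|}.\tag{8}$$

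Let $H$ consist of $r$ copies of every pair in $[d]$, with the edges of $Y$ removed. Then $|H|\le d|Y|$, and $|H|\psi_H+|Y|\psi_Y$ is invariant under permutations. Solve $P(H)$ with $\epsilon=\theta^3/(3d^2)$. Lemma 6 with $\xi=\theta/d$ gives

$$\psi_Y(x,A)\ge\psi_Y(x^\pi,A^\pi)-\theta\qquad\text{for all }\pi.$$

Let $S$ be a top half of $A$. Every half is a top half of some $A^\pi$. By Lemma 5 and (8), the cut of $S$ is within $O(\theta^{1/4})|Y|$ of the largest cut of a half. A large constant $K$ now suffices. The instance has polynomial size and $\epsilon=\Theta(1/N^2)$, which proves both statements. □

The next proof follows the idea of Feige [9] that in a random formula all halves of the literals look alike, while a satisfying assignment would stand out.

*Proof of Theorem 2(ii).* Let $H$ be spread. By Lemma 5 and Lemma 6 with $\xi=\theta$, a $(1+\theta^3/(3d))$-approximate solution for $P(H)$ yields a half that minimizes $\mathrm{val}_H$ up to $O(\theta^{1/4})$. We turn this into a refutation algorithm.

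For $y\in\{0,1\}^3$ let $\kappa(y)=1+\ln(3+15(y_1+y_2+y_3))$, and let $\kappa_0$ be its average. For $J\subseteq\{1,2,3\}$, write

$$\chi_J(y)=(-1)^{\sum_{i\in J}y_i},\qquad\hat\kappa(J)=\tfrac18\sum_y\chi_J(y)\kappa(y).$$

If $J\ne\emptyset$, then $\hat\kappa(J)$ is, up to sign, a positive combination of $|J|$-th finite differences of $t\mapsto\ln(3+15t)$. Each derivative of this function has a fixed strict sign on $t\ge0$, so $\hat\kappa(J)\ne0$. Put $\gamma=\min_{J\ne\emptyset}|\hat\kappa(J)|/200$. Fix $K$ so that the error $O(\theta^{1/4})$ above is at most $\gamma$.

Consider a formula with $m$ variables and $\Lambda m$ independent clauses, each a uniformly random ordered triple of literals on distinct variables. Identify $[d]$ with the $d=2m$ literals. For $\tau\in\{0,1\}^3$, obtain $H_\tau$ from the clauses by negating the $i$-th literal of every clause whenever $\tau_i=1$. The refuter proceeds as follows.

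1. Give up unless all eight $H_\tau$ are spread.
2. For each $\tau$, compute a half $S_\tau$ that minimizes $\mathrm{val}_{H_\tau}$ up to $\gamma$. Evaluate $\mathrm{val}_{H_\tau}(S_\tau)-\kappa_0$ with error less than $\gamma$.
3. Declare the formula unsatisfiable if all eight results are at least $-2\gamma$.

*Most formulas are refuted.* Each $H_\tau$ is distributed like the original clauses. The quantity $\sum_j\deg(j)^2-9|H_\tau|^2/d$ is non-negative and has expectation at most $3|H_\tau|$. By Markov's inequality, $H_\tau$ fails to be spread with probability at most $1/\Lambda$. For a fixed half $S$, the value $\mathrm{val}_{H_\tau}(S)$ is an average of $\Lambda m$ independent bounded terms with mean $\kappa_0+O(1/m)$. For a large constant $\Lambda$, Hoeffding's inequality and a union bound over at most $8\cdot4^m$ pairs $(\tau,S)$ show that all these values are at least $\kappa_0-\gamma$, with probability $1-o(1)$. So the refuter succeeds with probability at least $1-8/\Lambda-o(1)$.

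*No satisfiable formula is refuted.* Suppose the refuter declares unsatisfiability. Then $\mathrm{val}_{H_\tau}(S)\ge\kappa_0-4\gamma$ for every $\tau$ and every half $S$. Take any assignment. Let $S$ be its set of true literals, and let $\mu(y)$ be the fraction of clauses whose literals have truth values $y$. Then

$$\mathrm{val}_{H_\tau}(S)=\sum_y\mu(y)\kappa(y\oplus\tau).$$

These eight numbers average exactly $\kappa_0$, so each is within $28\gamma$ of $\kappa_0$. For $J\ne\emptyset$, multiply by $\chi_J(\tau)$ and average over $\tau$ to get

$$\Big|\hat\kappa(J)\sum_y\mu(y)\chi_J(y)\Big|\le28\gamma.$$

Therefore

$$\mu(000)=\frac18\sum_J\sum_y\mu(y)\chi_J(y)\ge\frac18\Big(1-7\cdot\frac{28}{200}\Big)>0,$$

and the assignment violates a clause.

The refuter solves eight instances of polynomial size with $\epsilon=\theta^3/(3d)=\Theta(1/m)$. Both statements follow. □

The gadget alone shows that the exponent in Theorem 3 is optimal, even for lists that depend on the data and take unlimited time to build.

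**Theorem 4.** *For every sufficiently small $\epsilon$, there is an instance with $O(1/\epsilon)$ sources with the following property. Any set that contains a $(1+\epsilon)$-approximate minimizer of $G(\cdot,A)$ for every positive diagonal $A$ of determinant 1 has $2^{\Omega(1/\epsilon)}$ points.*

*Proof.* Fix a large constant $K$. Let $d$ be the largest even integer with $\epsilon\le\theta^2/(3d)$, and take the instance $P_0$. If $x$ is $(1+\epsilon)$-approximate for $A_S$, then $(x,A_S)$ is good by Lemma 4(i). Since $A_S\succeq I_d/4$, Lemma 4(ii) gives $\|x-x_S\|^2\le88\theta^3/d$. On the other hand,

$$\|x_S-x_{S'}\|^2=\Big(\frac{15\theta}{8d}\Big)^2|S\triangle S'|.$$

So one point can serve both $S$ and $S'$ only if $|S\triangle S'|\le101\theta d$. For large $K$, each point therefore serves at most $2^{d/2}$ of the $\binom d{d/2}$ halves. The set needs $2^{\Omega(d)}=2^{\Omega(1/\epsilon)}$ points. □
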